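\documentclass{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Near-Minimax Separation of Gaussian Signals by Joint Diagonalization under General Covariance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for the blind separation of Gaussian signals are designed for one covariance structure at a time, such as stationarity, block-wise constant variances or finite memory. We ask how accurately the sources can be separated under a general structure. We observe one realization, of length $T$, of a mixture of a fixed number of independent centered Gaussian sources. Their $T\times T$ covariance matrices are unknown, bounded, and belong to an arbitrary known class defined by linear equations and spectral norm bounds. We show that one convex program determines the minimax error, up to constants and a logarithmic factor in the distance required between the covariance matrices. A weighted joint diagonalization, designed from the class and a lower bound on this distance, attains the bound. For well-separated sources we obtain exact rates in three cases. With memory $L$ the rate is $(L/T)^{1/2}$, and NSS-JD with block length proportional to $L$ attains it. For the worst dependency graph of degree $L$ the rate is $\min(1,L^{2/3}T^{-1/2})$. For the worst linear model of proper complex signals with $d\geq T$ parameters, under real mixing, it is $\min(1,dT^{-3/2})$.
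\end{abstract}

\section{Introduction}\label{sec:intro}

In linear blind source separation (BSS) one observes
\begin{equation}\label{eq:model}
X_t = A Z_t, \qquad t=1,\ldots,T,
\end{equation}
where $A\in\R^{p\times p}$ is invertible and the $p$ components of $Z_t$ are independent signals. The goal is to estimate the unmixing matrix $A^{-1}$. Centered Gaussian sources are described completely by their $T\times T$ covariance matrices $\Sigma_1,\ldots,\Sigma_p$, and they can be separated only through the differences between these matrices. A single realization does not allow the $\Sigma_k$ to be estimated, so some structure must be assumed.

Each structure has its own method. SOBI \cite{sobi} is used for stationary series, NSS-JD \cite{choi} and the likelihood methods of \cite{pham} for non-stationary source separation (NSS), and local covariance matrices for random fields \cite{sbss}. All of these jointly diagonalize a family of matrices that is chosen by the user. For general covariance matrices, \cite{yeredor} derives the Cram\'er--Rao bound and an optimal weighted joint diagonalization, whose construction requires the $\Sigma_k$ or estimates of them. Minimax rates for a growing number of sources are obtained in \cite{bi}, for independent observations from a fixed number of variance regimes.

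Our starting point is the work of Bachoc, Muehlmann, Nordhausen and Virta \cite{bmnv}. They prove that NSS-JD with a fixed block length is consistent and asymptotically normal at the rate $T^{-1/2}$, for Gaussian sources with finite memory and bounded, sufficiently distinct variances. In their model the number of unknown covariance parameters is proportional to $T$, and none of the block-wise matrices is a consistent estimate. Their computation of the expected criterion explains why the method still works. The sampling noise of the matrices adds a term that is again a joint diagonalization criterion, and this term even contains the autocovariances within the blocks, which NSS-JD never computes. Hence separation can succeed where covariance estimation fails. This raises three questions. Under which covariance structures is separation possible? How accurate can it be? Which matrices should be diagonalized?

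We answer these questions, up to a logarithmic factor, for every class of bounded covariance matrices defined by linear equations and spectral norm bounds. Suppose that the sources are standardized and that $\|\Sigma_k-\Sigma_l\|^2\geq\tau$ in Frobenius norm for $k\neq l$. The error is then governed by
\[
\frac{1}{\sqrt{\tau}}+\frac{1}{\kappa(\tau)} .
\]
The first term is present even for known covariance matrices. In the second, $\kappa(\tau)$ is the smallest norm of a sum of squares of quadratic forms built from the class. Theorem \ref{thm:upper} constructs a joint diagonalization estimator with this error, and Theorem \ref{thm:lower} shows that no estimator has an error of smaller order once $\tau$ is divided by a logarithmic factor. Both results hold for every $T$.

We then take $\tau$ proportional to $T$ and obtain exact rates, with no logarithm, in three cases. Under finite memory $L$, separation is possible if and only if $L=o(T)$, and NSS-JD with a suitable block length is rate optimal. If each observation is correlated with at most $L$ others in a known pattern, separation is possible for all patterns if and only if $L=o(T^{3/4})$. For proper complex signals with real mixing, it is possible in all linear models with $d$ parameters if and only if $d=o(T^{3/2})$.

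Several ideas come from other problems. The link between quartic contrasts and joint diagonalization is classical for non-Gaussian sources \cite{jade}. In Gaussian sequence models, quadratic tests and least favourable priors are obtained from a common convex program \cite{ingster}. Our relaxation of the covariance class, and the use of the non-commutative Khintchine inequality to return from it, follow the theory of near-optimal linear estimation in \cite{jn}, see also \cite{neykov}. Those works concern the mean of a vector whose noise distribution is known. Here the unknown covariance matrices determine both the signal and the noise, and they are nuisance parameters. The spectral inequality behind the exponent $3/4$ is due to \cite{rst,zhang}, and graphs showing its sharpness were found in \cite{el}.

Section \ref{sec:model} introduces the covariance models and the estimators. Section \ref{sec:main} gives the assumptions and the two general theorems. Section \ref{sec:examples} treats the three special cases, and Section \ref{sec:conclusion} discusses what is left undecided. The proofs are in the appendices.

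\section{Source separation under a covariance model}\label{sec:model}

We write $\mathbb{S}_n$ for the real symmetric $n\times n$ matrices. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm. The operator norm is $\|\cdot\|_{\op}$, and $\preceq$ is the positive semidefinite order.

\subsection{Covariance models}

Write \eqref{eq:model} as $X=AZ$, with $X,Z\in\R^{p\times T}$ and $p\geq2$, and let $z_1',\ldots,z_p'$ be the rows of $Z$. We fix the scales of the sources by $\tr\Sigma_k=T$, so that $\Sigma_k-I_T$ has trace zero.

A \emph{covariance model} is a pair $(\cV,\cL)$. Here $\cV\subset\mathbb{S}_T$ is a linear space of matrices with trace zero, and $\cL:\cV\to\mathbb{S}_N$ is a linear map of the block diagonal form
\[
\cL(\Delta)=\Delta\oplus\cL_0(\Delta).
\]
The model will require that $\Sigma_k-I_T\in\cV$ and that $\|\cL(\Sigma_k-I_T)\|_{\op}$ is bounded. The block $\cL_0$ may be absent. In that case $N=T$ and we call the model \emph{linear}.

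Stationarity, cyclostationarity, block-wise constant variances and finite memory are linear models, and so are sums of such structures. The map $\cL_0$ adds quantitative information. With $1\times1$ blocks it can impose a rate of decay on the covariances or a H\"older condition on their variation in time. With blocks $\left(\begin{smallmatrix}0&v'\\ v&0\end{smallmatrix}\right)$, where the vector $v$ is linear in $\Delta$, it can impose Sobolev conditions. In all these cases $\log N$ is of order $\log T$.

\subsection{Weighted joint diagonalization}

Let $\hat S=XX'/T$ and $Y=\hat S^{-1/2}X$. Given matrices $Q_i\in\mathbb{S}_T$ and real weights $\mu_i$, which may be negative, put
\begin{equation}\label{eq:jd}
g(U)=\sum_i\mu_i\,\|\mathrm{diag}(UYQ_iY'U')\|^2
\end{equation}
for orthogonal $p\times p$ matrices $U$. The estimate of $A^{-1}$ is $\hat U\hat S^{-1/2}$, where $\hat U$ is any global maximizer of $g$. If $\hat S$ is singular, the estimate is $I_p$. Symmetrized shift matrices $Q_i$ give SOBI. Coordinate projections onto consecutive blocks, with equal weights, give NSS-JD without centering.

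For $B\in\mathbb{S}_T$, let $B\otimes B$ be the operator $\Delta\mapsto\langle B,\Delta\rangle B$ on $\mathbb{S}_T$. We identify it with the tensor with entries $B_{t_1t_2}B_{t_3t_4}$. Let $\Sym$ average a tensor over all permutations of its four indices. If $u_1',\ldots,u_p'$ are the rows of $U$, then
\[
g(U)=\sum_{j=1}^p\langle M,(Y'u_j)^{\otimes4}\rangle,\qquad M=\Sym\sum_i\mu_i\,Q_i\otimes Q_i .
\]
The estimate therefore depends only on the symmetric tensor $M$, and we denote it by $\hat W_M$. Conversely, every symmetric tensor is a self-adjoint operator on $\mathbb{S}_T$, and its spectral decomposition provides weights and matrices for \eqref{eq:jd}.

\section{Minimax properties of joint diagonalization}\label{sec:main}

\subsection{Assumptions}

Fix a covariance model, a constant $b\geq1$ and a separation level $\tau>0$.

\begin{cond}\label{c:gauss}
The vectors $z_1,\ldots,z_p$ are independent and $z_k\sim\mathcal{N}(0,\Sigma_k)$.
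\end{cond}

We assume zero means throughout. Means in a known linear space, such as the block-wise constant means of \cite{bmnv}, can be removed by projecting onto the orthogonal complement of that space. The conditions then refer to the projected, shorter series.

\begin{cond}\label{c:model}
For all $k$, we have $\Sigma_k-I_T\in\cV$ and $\|\cL(\Sigma_k-I_T)\|_{\op}\leq b$.
\end{cond}

In a linear model, the second requirement says only that the eigenvalues of $\Sigma_k$ are at most $b+1$. The matrices may be singular.

\begin{cond}\label{c:sep}
For all $k\neq l$, we have $\|\Sigma_k-\Sigma_l\|^2\geq\tau$.
\end{cond}

Differences in variances and in autocovariances count alike, and different pairs of sources may differ at different times. For centered sources, the setting of \cite{bmnv} is covered by matrices with a fixed bandwidth and $\tau$ proportional to $T$.

With $\mathcal{G}_p$ the set of signed permutation matrices, our loss is a version of the minimum distance index used in \cite{bmnv},
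\[
D(W,A)=\min\Big\{1,\ \min_{G\in\mathcal{G}_p}\|GWA-I_p\|\Big\}.
\]
The minimax risk is $\cR(\tau)=\inf_{\hat W}\sup\E\,D(\hat W,A)$. The infimum is over all estimators. The supremum is over all invertible $A$ and all sources satisfying Conditions \ref{c:gauss}--\ref{c:sep}, and it is zero if there are no such sources.

\subsection{Upper and lower bounds}

Define
\[
\cB(\tau)=\Big\{\sum_iB_i\otimes B_i:\ B_i\in\cV,\ \ \sum_i\cL(B_i)^2\preceq I_N,\ \ \sum_i\|B_i\|^2\geq\tau\Big\},
\]
where the sums are finite. This is a compact convex set of operators (Lemma \ref{lem:basic}). Put
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\min_{\Gamma\in\cB(\tau)}\|\Sym\Gamma\|,\qquad
\rho(\tau)=\min\Big\{1,\ \frac{1}{\sqrt\tau}+\frac{1}{\kappa(\tau)}\Big\},
\end{equation}
with $\kappa(\tau)=\infty$ if $\cB(\tau)$ is empty.

The tensor $\Sym\Gamma$ holds the coefficients of the quartic form $\sum_i(y'B_iy)^2$. To interpret it, suppose that a source has a random covariance matrix $I_T+\Delta$, with $\E\Delta=0$ and $\E(\Delta\otimes\Delta)=\Gamma$. Unconditionally, this source is white and its fourth cumulant is $3\Sym\Gamma$. So $\kappa(\tau)$ measures how closely a source that is far from white can imitate Gaussian white noise.

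Our estimator uses a tensor $M^*$ that solves
\begin{equation}\label{eq:design}
\max_{\substack{M=\Sym M\\ \|M\|_{\op}\leq1}}\ \min_{\Gamma\in\cB(\tau/(4b^2))}\Psi(M,\Gamma),
\end{equation}
where
\[
\Psi(M,\Gamma)=2\tr(M\Gamma)-\tr(M^2\Gamma)-\|M\|^2 .
\]
Products, traces and operator norms here are those of operators on $\mathbb{S}_T$. The problem is concave in $M$ and linear in $\Gamma$. It depends on the model, $b$ and $\tau$, but not on the data.

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $p$ and $b$, such that for every $T$, every covariance model and every invertible $A$, under Conditions \ref{c:gauss}--\ref{c:sep},
\[
\E\,D(\hat W_{M^*},A)\leq C\,\rho\Big(\frac{\tau}{8b^2}\Big).
\]
\end{thm}

\begin{thm}\label{thm:lower}
There is a constant $c>0$, depending only on $p$, such that for every $T$, every covariance model and every $\tau>0$ with $\kappa(\tau)<\infty$,
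\[
\cR\Big(\frac{c\,\tau}{\log(2N)}\Big)\geq c\,\rho(\tau).
\]
\end{thm}

If some sources satisfy Conditions \ref{c:gauss}--\ref{c:sep}, then $B=(\Sigma_1-\Sigma_2)/(2b)$ gives $B\otimes B\in\cB(\tau/(4b^2))$. The two theorems then combine to
\[
\cR(\tau)\ \leq\ \sup\E\,D(\hat W_{M^*},A)\ \leq\ C'\,\cR\Big(\frac{c'\tau}{\log(2N)}\Big),
\]
with constants depending only on $p$ and $b$. Thus any accuracy that some method guarantees in a covariance model is also guaranteed by a joint diagonalization, up to a constant, after a logarithmic increase of the separation level.

The theorems also describe when consistent separation is possible along a sequence of models. If $\tau_T\to\infty$ and $\kappa(\tau_T)\to\infty$, it is possible, uniformly, at the level $8b^2\tau_T$. If $\kappa(\tau_T)$ is bounded, no estimator is uniformly consistent at the level $c\tau_T/\log(2N)$.

\section{Exact rates in three families of models}\label{sec:examples}

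In this section all models are linear and $\tau=\delta T$ with a fixed $\delta\in(0,\delta_0]$, where $\delta_0\in(0,1]$ is a constant depending only on $p$. The symbol $\asymp$ means equality up to factors depending only on $p$, $b$ and $\delta$.

We begin with the model of \cite{bmnv}, letting the memory grow with $T$.

\begin{thm}\label{thm:band}
Let $1\leq L<T$, and let $\cV$ consist of all matrices in $\mathbb{S}_T$ with trace zero and $\Delta_{tv}=0$ for $|t-v|>L$. Then
\[
\cR(\delta T)\asymp\sqrt{L/T}.
\]
This rate is attained by NSS-JD without centering, with block length $s=\lceil16b^2L/\delta\rceil$ and a possibly shorter last block.
\end{thm}

In \cite{bmnv} it is expected that longer memory increases the error, and the simulations there suggest that it calls for longer blocks. Theorem \ref{thm:band} gives the exact order of the worst-case increase and a block length that attains it.

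Next we keep the number of correlated observations but allow any pattern. Given a graph on $\{1,\ldots,T\}$, its \emph{graph model} consists of all matrices in $\mathbb{S}_T$ with trace zero whose off-diagonal entries vanish outside the edges. The graph is known to the statistician.

\begin{thm}\label{thm:graph}
Let $1\leq L<T$. With the supremum taken over the models of all graphs of maximum degree at most $L$,
\[
\sup\cR(\delta T)\asymp\min\{1,\ L^{2/3}T^{-1/2}\}.
\]
\end{thm}

Finally we restrict only the number of parameters. Let $T$ be even and let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Call a linear model \emph{proper} if all its matrices commute with $J$. This means that each source consists of the real and imaginary parts of a proper (circularly symmetric) complex signal of length $T/2$. The mixing matrix remains real.

\begin{thm}\label{thm:proper}
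Let $T\geq8$ be even and $d\geq T$. With the supremum taken over all proper linear models with $\dim\cV\leq d$,
\[
\sup\cR(\delta T)\asymp\min\{1,\ d\,T^{-3/2}\}.
\]
\end{thm}

So the rate $T^{-1/2}$ holds in every proper linear model with $O(T)$ parameters, whatever its structure, and this is false for any larger order of $d$.

The exponent $3/2$ is specific to a single recording. Two independent recordings with the same mixing matrix and the same covariance matrices, from any linear model of dimension $d$, form the model $\{\Delta\oplus\Delta:\Delta\in\cV\}$. For $\Gamma\in\cB(\tau)$ in this model, consider the entries of $3\Sym\Gamma$ with the first two indices in the first recording and the last two in the second. They form a positive semidefinite operator of rank at most $d$ and trace at least $\tau/2$. Hence $\kappa(\tau)\geq\tau/(6\sqrt d)$. With $d=T^{3/2}$ and $\tau=\delta T$, one recording may not allow consistent separation, while two always give an error $O(T^{-1/4})$.

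\section{Conclusion}\label{sec:conclusion}

For a fixed number of centered Gaussian sources, the quantity $\kappa$ determines the attainable accuracy in every covariance model, up to a logarithmic factor in the separation level. The program \eqref{eq:design} specifies the matrices to be diagonalized and their weights.

The results have several limits. We do not know whether the logarithm in Theorem \ref{thm:lower} can be removed in general. The estimator needs $b$ and a lower bound on the separation. It is defined by a global maximizer, as in \cite{bmnv}, and we give neither its limiting distribution nor sharp constants. The program \eqref{eq:design} has of order $T^4$ variables, so explicit tensors are preferable where they are available. Lemma \ref{lem:risk} gives a criterion for checking such a tensor.

We also do not determine the analogue of Theorem \ref{thm:proper} for linear models that are not proper. That question is tied to the Hurwitz problem on sums of squares. An identity $\sum_{i=1}^d(x'C_iy)^2=\|x\|^2\|y\|^2$ on $\R^{T/2}\times\R^{T/2}$ gives, through $B_i=(2/T)^{1/2}\left(\begin{smallmatrix}0&C_i\\C_i'&0\end{smallmatrix}\right)$, a model of dimension at most $d$ with $\kappa(T)\leq4$.

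\appendix

\section{Organization of the proofs and notation}

Appendix \ref{app:upper} proves Theorem \ref{thm:upper}, Appendix \ref{app:lower} proves Theorem \ref{thm:lower}, and Appendix \ref{app:examples} proves Theorems \ref{thm:band}--\ref{thm:proper}. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $p$ and $b$ in Appendix \ref{app:upper}, only on $p$ in Appendix \ref{app:lower}, and only on $p$, $b$ and $\delta$ in Appendix \ref{app:examples}.

We use standard facts on Wick products, see \cite[Chapters 3 and 5]{janson}. They are multilinear. If $\xi\sim\mathcal{N}(0,\Sigma)$ and $H$ is a tensor of order $m$, then
\begin{equation}\label{eq:wick}
\E\,\langle H,{:}\xi^{\otimes m}{:}\rangle^2\leq m!\,\|\Sigma\|_{\op}^m\,\|H\|^2 .
\end{equation}
For $2\leq q<\infty$, the $L^q$ norm of a polynomial of degree $m$ in Gaussian variables is at most $(q-1)^{m/2}$ times its $L^2$ norm.

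For $\Gamma=\sum_iB_i\otimes B_i$, let $\Phi_\Gamma$ be the self-adjoint operator $\Delta\mapsto\sum_iB_i\Delta B_i$ on $\mathbb{S}_T$. The map $\Sym$ is an orthogonal projection, and the three pairings of four indices give
\begin{equation}\label{eq:sym}
3\Sym\Gamma=\Gamma+2\Phi_\Gamma .
\end{equation}

\begin{lem}\label{lem:basic}
The set $\cB(\tau)$ is convex and compact. If $\Gamma\in\cB(0)$, then $\|\Phi_\Gamma\|_{\op}\leq1$, and every operator $\Gamma_0$ with $0\preceq\Gamma_0\preceq\Gamma$ belongs to $\cB(\tr\Gamma_0)$.
\end{lem}

\begin{proof}
The assignment $B\otimes B\mapsto\cL(B)^2$ extends to a linear map on the self-adjoint operators on $\cV$, and this map preserves the order $\preceq$. The set $\cB(\tau)$ consists of the positive semidefinite operators on $\cV$ with image $\preceq I_N$ and trace at least $\tau$. So it is closed and convex, and the last claim follows. Since $B$ is a diagonal block of $\cL(B)$, we have $\sum_iB_i^2\preceq I_T$. This gives $\tr\Gamma\leq T$ and
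\[
|\langle\Delta,\Phi_\Gamma\Delta\rangle|\leq\sum_i\|B_i\Delta\|\,\|\Delta B_i\|=\tr\Big(\Delta^2\sum_iB_i^2\Big)\leq\|\Delta\|^2 .\qedhere
\]
\end{proof}

\section{Upper bound}\label{app:upper}

For a symmetric tensor $M$ and $k\neq l$, put
\[
h_{kl}=\langle M(\Sigma_k-\Sigma_l),\Sigma_k-\Sigma_l\rangle,\qquad h=\min_{k\neq l}h_{kl}.
\]
For NSS-JD, $h_{kl}$ is proportional to the curvature $H_{k,l}$ computed in \cite{bmnv}.

\begin{lem}\label{lem:risk}
Assume Conditions \ref{c:gauss} and \ref{c:model}. Let $M\neq0$ be a symmetric tensor with $\|M\|_{\op}\leq1$ and
\begin{equation}\label{eq:cert}
\|M\|^2+\|M(\Sigma_k-\Sigma_l)\|^2\leq2h_{kl}\qquad\text{for all }k\neq l .
\end{equation}
Then $\E\,D(\hat W_M,A)\leq Ch^{-1/2}$.
\end{lem}

\begin{proof}
The whitened versions of $X$ and $Z$ differ by an orthogonal factor on the left, which is absorbed by $U$. So $\hat W_MA$ is a version of the estimate computed from $Z$, and we may assume $A=I_p$. We have $h_{kl}\leq4b^2T$, and hence $\|M\|\leq C\sqrt T$.

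Let $\Omega$ be the event $\|\hat S-I_p\|\leq1/2$. By \eqref{eq:wick}, $\E\|\hat S-I_p\|^2\leq C/T$, so $P(\Omega^c)\leq C/T$. Write $V=O_*(x)$ if $\|V\|\leq\zeta x$ on $\Omega$, where the random variable $\zeta$ does not depend on the vector $u$ or the matrix $U$ under consideration, and each moment of $\zeta$ is bounded in terms of its order, $p$ and $b$. Such bounds can be added and multiplied. With $R=\hat S^{-1/2}$, both $R-I_p$ and $E=R^2-I_p$ are $O_*(T^{-1/2})$.

\emph{Step 1: expansion of the contrast.} For $w\in\R^p$ let
\[
F(w)=\langle M,(Z'w)^{\otimes4}\rangle,\qquad \lambda(w)=\Big(\sum_{k<l}h_{kl}w_k^2w_l^2\Big)^{1/2}.
\]
The vector $Z'w$ has covariance matrix $\sum_kw_k^2\Sigma_k$. Wick's formula gives the polynomial identity
\[
F(w)=3\sum_{k,l}m_{kl}w_k^2w_l^2+6\sum_{j,k,l}\xi_{jk}(\Sigma_l)w_jw_kw_l^2+\eta(w),
\]
where $m_{kl}=\langle M\Sigma_k,\Sigma_l\rangle$,
\[
\xi_{jk}(\Sigma)=z_j'(M\Sigma)z_k-\E[z_j'(M\Sigma)z_k],
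\]
and $\eta$ is the quartic form with coefficients $\eta_{ijkl}=\langle M,{:}z_i\otimes z_j\otimes z_k\otimes z_l{:}\rangle$. By \eqref{eq:wick}, $\xi_{jk}(\Sigma)=O_*(\|M\Sigma\|)$ and $\eta_{ijkl}=O_*(\|M\|)$. Since $2m_{kl}=m_{kk}+m_{ll}-h_{kl}$ for $k\neq l$, we can rewrite the identity as
\begin{equation}\label{eq:F}
F(w)=-3\lambda(w)^2+6\sum_j\sum_{k\neq l}\xi_{jk}(\Sigma_l-\Sigma_k)w_jw_kw_l^2+\eta(w)+\|w\|^2\,w'Hw,
\end{equation}
with $H_{jk}=3m_{kk}\mathbf{1}_{j=k}+6\xi_{jk}(\Sigma_k)$.

\emph{Step 2: whitening.} We claim that there is a random matrix $\Xi$ such that, for all unit vectors $u$,
\begin{equation}\label{eq:claim}
F(Ru)=u'\Xi u-3\lambda(u)^2+O_*(1+\lambda(u)).
\end{equation}
Put $w=Ru$ and consider the four terms of \eqref{eq:F} in turn.

By the triangle inequality and $h_{kl}\leq4b^2T$, we have $\lambda(w)=\lambda(u)+O_*(1)$. The first term is therefore $-3\lambda(u)^2+O_*(1+\lambda(u))$.

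By \eqref{eq:cert}, each summand of the second term is $O_*(h_{kl}^{1/2}|w_kw_l|)$. This is $O_*(\lambda(w))$, and hence $O_*(1+\lambda(u))$.

For the third term, $\eta(w)-\eta(u)=O_*(\|M\|T^{-1/2})=O_*(1)$. Every term of $\eta(u)$ that contains two distinct indices $k,l$ is $O_*(\|M\|\,|u_ku_l|)=O_*(\lambda(u))$, again by \eqref{eq:cert}. As $u_k^4=u_k^2-\sum_{l\neq k}u_k^2u_l^2$, it follows that
\[
\eta(w)=\sum_k\eta_{kkkk}u_k^2+O_*(1+\lambda(u)).
\]

The fourth term equals $u'RHRu+(u'Eu)\,w'Hw$. Since $|m_{ll}|\leq CT$ and $\xi_{jk}(\Sigma_k)=O_*(\sqrt T)$, we have $w'Hw=3\sum_lm_{ll}u_l^2+O_*(\sqrt T)$. Therefore
\[
(u'Eu)\,w'Hw=3\sum_{j,k}E_{jk}m_{kk}u_ju_k+3\sum_j\sum_{k\neq l}E_{jk}(m_{ll}-m_{kk})u_ju_ku_l^2+O_*(1).
\]
The first sum is a quadratic form in $u$. The second is $O_*(\lambda(u))$, because
\[
|m_{ll}-m_{kk}|=|\langle M(\Sigma_l-\Sigma_k),\Sigma_l+\Sigma_k\rangle|\leq C(Th_{kl})^{1/2}.
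\]
This proves \eqref{eq:claim}.

\emph{Step 3: the maximizer.} Let $\Lambda(U)^2=\sum_j\lambda(u_j)^2$. Summing \eqref{eq:claim} over the rows of an orthogonal matrix $U$ gives
\[
g(U)=\tr\Xi-3\Lambda(U)^2+O_*(1+\Lambda(U)).
\]
Now $\Lambda(I_p)=0$ and $g(\hat U)\geq g(I_p)$. Thus $\Lambda(\hat U)^2=O_*(1+\Lambda(\hat U))$, which implies $\Lambda(\hat U)=O_*(1)$.

The matrix $(\hat U_{jk}^2)$ is doubly stochastic, so it is a convex combination of permutation matrices. Some permutation $\pi$ therefore satisfies $\sum_j\hat U_{j\pi(j)}^2\geq\sum_{j,k}\hat U_{jk}^4$. Hence
\begin{align*}
\min_{G\in\mathcal{G}_p}\|G\hat U-I_p\|^2&\leq2\sum_j(1-|\hat U_{j\pi(j)}|)\leq2\sum_j\Big(1-\sum_k\hat U_{jk}^4\Big)\\
&=4\sum_j\sum_{k<l}\hat U_{jk}^2\hat U_{jl}^2\leq\frac{4\Lambda(\hat U)^2}{h}.
\end{align*}
As $\hat W_M=\hat UR$, the loss is $O_*(h^{-1/2}+T^{-1/2})$ on $\Omega$, and it is at most one on $\Omega^c$. The lemma follows from $h\leq4b^2T$.
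\end{proof}

\begin{lem}\label{lem:dual}
Let $x>0$. For every $\Gamma\in\cB(2x)$ there is a symmetric tensor $M$ with $\|M\|_{\op}\leq1$ and $\Psi(M,\Gamma)\geq\frac19\min\{x,\kappa(x)^2\}$.
\end{lem}

\begin{proof}
Obtain $\Gamma_0$ from $\Gamma$ by replacing each eigenvalue $\gamma$ with $\min(\gamma,4)$. Let $\Gamma_1=\Gamma-\Gamma_0$, so that $\Gamma_1\succeq0$ and $\Gamma_0\Gamma_1=4\Gamma_1$. Put $M_0=\Sym\Gamma_0$. By \eqref{eq:sym} and Lemma \ref{lem:basic},
\[
\|M_0\|_{\op}\leq2,\qquad \tr(M_0\Gamma_1)\geq\tfrac13(4-2)\tr\Gamma_1 .
\]
Also $\tr(M_0\Gamma_0)=\|M_0\|^2$, since $\Sym$ is an orthogonal projection. Consequently
\[
\tr(M_0\Gamma)\geq\|M_0\|^2+\tfrac23\tr\Gamma_1,\qquad \tr(M_0^2\Gamma)\leq4\|M_0\|^2+4\tr\Gamma_1 .
\]
For $M=M_0/6$ we obtain $\Psi(M,\Gamma)\geq\frac{7}{36}\|M_0\|^2+\frac19\tr\Gamma_1$. If $\tr\Gamma_1\geq x$, we are done. Otherwise $\Gamma_0\in\cB(x)$, and then $\|M_0\|\geq\kappa(x)$.
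\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $x=\tau/(8b^2)$ and $v=\frac19\min\{x,\kappa(x)^2\}$. Here $v>0$, because a sum of squares of non-zero real quadratic forms is non-zero. For $k\neq l$, the matrix $B=(\Sigma_k-\Sigma_l)/(2b)$ satisfies $B\otimes B\in\cB(2x)$. Thus both feasible sets in \eqref{eq:design} are non-empty, convex and compact. By the minimax theorem and Lemma \ref{lem:dual}, the value of \eqref{eq:design} is at least $v$. In particular $\Psi(M^*,B\otimes B)\geq v$, which reads
\[
2h_{kl}\geq\|M^*(\Sigma_k-\Sigma_l)\|^2+4b^2\|M^*\|^2+4b^2v .
\]
So \eqref{eq:cert} holds and $h\geq v$. The theorem follows from Lemma \ref{lem:risk} and $D\leq1$.
\end{proof}

\section{Lower bound}\label{app:lower}

We draw the covariance matrices from a smoothly truncated Gaussian prior and rotate two sources. An integration by parts in the prior bounds the effect of the rotation in terms of $\Sym\Gamma$, which can be much smaller than $\Gamma$.

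\begin{lem}\label{lem:prior}
Let $\Delta=\Delta^{(1)}+\cdots+\Delta^{(K)}$ be a sum of independent, non-zero, centered Gaussian elements of $\cV$ with $\E\|\cL(\Delta^{(r)})\|_{\op}\leq1/8$ for all $r$. Suppose that $K=1$, or that the model is linear and the summands occupy disjoint diagonal blocks. Let $\Gamma=\E(\Delta\otimes\Delta)$ and
\[
\beta=\min\big\{(\tr\Gamma)^{1/2},\ \|\Sym\Gamma\|+(K\|\Gamma\|_{\op})^{1/2}\big\}.
\]
Then $\cR(c\tr\Gamma)\geq c\min\{1,1/\beta\}$, with $c$ depending only on $p$.
\end{lem}

\begin{proof}
\emph{Step 1: the prior.} Write $\Delta=\sum_ig_iB_i$ with a standard Gaussian vector $g=(g^{(1)},\ldots,g^{(K)})$, in such a way that $g^{(r)}\mapsto\Delta^{(r)}$ is linear and injective. Then $n_r(g^{(r)})=\|\cL(\Delta^{(r)})\|_{\op}$ is a norm. Every vector $a$ in its dual unit ball satisfies
\[
\sqrt{2/\pi}\,\|a\|=\E|\langle a,g^{(r)}\rangle|\leq\E\, n_r\leq1/8 .
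\]
Hence $n_r$ is $1/4$-Lipschitz.

Let $\psi$ be the continuous function equal to one on $[0,1/4]$, zero on $[1/2,\infty)$ and linear in between. Put $\chi_r=\psi(n_r)$ and $\chi=\prod_r\chi_r$. The function $\chi$ is Lipschitz and has compact support. We have $\|\nabla\chi_r\|\leq1$, and $\E\chi_r^2\geq1/2$ by Markov's inequality. Therefore
\begin{equation}\label{eq:cutoff}
\frac{\E\|\nabla\chi\|^2}{\E\chi^2}=\sum_r\frac{\E\|\nabla\chi_r\|^2}{\E\chi_r^2}\leq2K .
\end{equation}
Let $\mu$ have density $\chi^2/\E\chi^2$ with respect to the law of $g$. Under $\mu$ the $g^{(r)}$ are independent, and each has density at most $2$ with respect to its Gaussian law. Moreover $\|\cL(\Delta)\|_{\op}\leq1/2$ under $\mu$.

Set $\Sigma_k=I_T+\Delta_k$, where $\Delta_2=0$ and the other $\Delta_k$ are drawn independently under $\mu$. Then $\Sigma_k\succeq I_T/2$ and Condition \ref{c:model} holds.

\emph{Step 2: separation.} Let $V$ be a centered Gaussian vector whose covariance matrix has eigenvalues $\gamma_i$ with sum $t>0$. For any fixed vector $a$ and $x>0$,
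\[
\E\, e^{-x\|V-a\|^2}\leq\prod_i(1+2x\gamma_i)^{-1/2}\leq(1+2xt)^{-1/2}.
\]
Taking $x=1/(2\epsilon t)$ gives $P(\|V-a\|^2\leq\epsilon t)\leq2\sqrt\epsilon$.

Let $t_r=\E\|\Delta^{(r)}\|^2$, so that $\sum_rt_r=\tr\Gamma$. Fix $k\neq l$ and call $r$ bad if $\|\Delta_k^{(r)}-\Delta_l^{(r)}\|^2\leq\epsilon t_r$. Under the prior, each $r$ is bad with probability at most $4\sqrt\epsilon$. By Markov's inequality, the sum of $t_r$ over the bad $r$ exceeds $\frac12\tr\Gamma$ with probability at most $8\sqrt\epsilon$. For $\epsilon=(16p^2)^{-2}$, Condition \ref{c:sep} therefore holds at the level $\tau_0=\frac\epsilon2\tr\Gamma$ with prior probability at least $3/4$.

\emph{Step 3: the effect of a rotation.} Let $A_\theta$ rotate the first two coordinates by the angle $\theta$. Let $f_\theta$ be the density on $\R^{2T}$ of the first two rows of $A_\theta Z$, averaged over the prior. The remaining rows are independent of these two, and their law does not depend on $\theta$. Since $f_\theta$ is a rotation of $f_0$, the $L^1$ norm of $\partial_\theta f_\theta$ is constant in $\theta$. With $\dot f$ the derivative at zero, we get $\|f_\theta-f_0\|_{L^1}\leq|\theta|\,\|\dot f\|_{L^1}$. We now show that
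\begin{equation}\label{eq:fdot}
\|\dot f\|_{L^1}\leq C\beta .
\end{equation}

Let $\varphi_g(x_1,x_2)$ be the centered Gaussian density with covariance matrix $(I_T+\Delta)\oplus I_T$, and let $\nabla_x=(\nabla_1,\nabla_2)$ be the gradient in $(x_1,x_2)$. For a centered Gaussian density $\varphi$ with covariance matrix $\Sigma$, we have $\nabla_x^{\otimes m}\varphi=(-1)^m\,{:}(\Sigma^{-1}x)^{\otimes m}{:}\;\varphi$. By \eqref{eq:wick}, for every tensor $H$ of order $m$ and every $g$ in the support of $\chi$,
\begin{equation}\label{eq:L1}
\|\langle H,\nabla_x^{\otimes m}\rangle\varphi_g\|_{L^1}\leq(2^mm!)^{1/2}\|H\| .
\end{equation}

At $\theta=0$, the derivative of the covariance matrix of the rotated pair is $\left(\begin{smallmatrix}0&\Delta\\ \Delta&0\end{smallmatrix}\right)$. The heat equation for Gaussian densities gives
\begin{equation}\label{eq:heat}
\dot f=\E_\mu\sum_ig_i\,(\nabla_1'B_i\nabla_2)\varphi_g,\qquad \frac{\partial\varphi_g}{\partial g_i}=\frac12(\nabla_1'B_i\nabla_1)\varphi_g .
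\end{equation}
By \eqref{eq:L1}, $\|\dot f\|_{L^1}\leq C\,\E_\mu\|\Delta\|\leq C(2\tr\Gamma)^{1/2}$. This is the first of the two bounds in \eqref{eq:fdot}.

For the second, integrate by parts in each $g_i$ in \eqref{eq:heat}:
\[
\dot f=\frac12\,\E_\mu\sum_i(\nabla_1'B_i\nabla_1)(\nabla_1'B_i\nabla_2)\varphi_g
+\frac{2}{\E\chi^2}\,\E\Big[\chi\;\nabla_1'\Big(\sum_i\frac{\partial\chi}{\partial g_i}B_i\Big)\nabla_2\,\varphi_g\Big].
\]
Partial derivatives commute, so the differential operator in the first term is $\langle\Sym\Gamma,\nabla_1^{\otimes3}\otimes\nabla_2\rangle$. By \eqref{eq:L1}, that term has $L^1$ norm at most $C\|\Sym\Gamma\|$. For the second term, note that $\|\sum_ia_iB_i\|^2\leq\|\Gamma\|_{\op}\|a\|^2$ for all vectors $a$. By \eqref{eq:L1}, the Cauchy--Schwarz inequality and \eqref{eq:cutoff}, its $L^1$ norm is at most $C(K\|\Gamma\|_{\op})^{1/2}$. This proves \eqref{eq:fdot}.

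\emph{Step 4: two hypotheses.} With $C$ from \eqref{eq:fdot}, take $\theta=\frac12\min\{1,1/(C\beta)\}$. Then $\int\min(f_0,f_\theta)\geq3/4$. We have $\theta\leq\|A_\theta-I_p\|\leq\sqrt2\,\theta$, and distinct signed permutation matrices are at distance at least $2$. Hence $A_\theta$ is at distance at least $\theta$ from $\mathcal{G}_p$. By the triangle inequality, every matrix $W$ satisfies
\[
\min\{D(W,A_0),\theta\}+\min\{D(W,A_\theta),\theta\}\geq\theta .
\]
For any estimator, the Bayes risks of these two truncated losses, under $A_0$ and $A_\theta$ respectively, thus sum to at least $3\theta/4$. By Step 2, each of them exceeds the maximal risk of the estimator at the level $\tau_0$ by at most $\theta/4$. So $\cR(\tau_0)\geq\theta/8$. The lemma follows, since $\cR$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Gamma^*=\sum_iB_i\otimes B_i$ attain $\kappa=\kappa(\tau)$. By scaling we may assume $\tr\Gamma^*=\tau$. From \eqref{eq:sym} and Lemma \ref{lem:basic}, $\|\Gamma^*\|_{\op}\leq3\kappa+2$.

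For $H_i\in\mathbb{S}_N$ and independent standard Gaussian $g_i$, the non-commutative Khintchine inequality \cite[Theorem 4.1.1]{tropp} states that
\[
\E\Big\|\sum_ig_iH_i\Big\|_{\op}\leq\Big(2\log(2N)\,\Big\|\sum_iH_i^2\Big\|_{\op}\Big)^{1/2}.
\]
Hence $\Delta=(128\log(2N))^{-1/2}\sum_ig_iB_i$ satisfies $\E\|\cL(\Delta)\|_{\op}\leq1/8$. Apply Lemma \ref{lem:prior} with $K=1$. There $\tr\Gamma=\tau/(128\log(2N))$ and $\beta\leq\min\{\sqrt\tau,\ \kappa+\sqrt{3\kappa+2}\}$, so that $\min\{1,1/\beta\}\geq c\rho(\tau)$.
\end{proof}

\section{Exact rates}\label{app:examples}

For a symmetric matrix $\Theta$, we write $\Theta=\Theta_+-\Theta_-$ for the decomposition into positive and negative spectral parts.

\subsection{Upper bounds}

\begin{proof}[Upper bound in Theorem \ref{thm:band}]
If $s>T$, then $L/T\geq c$ and there is nothing to prove. Otherwise let $Q_i$ be the projections onto the blocks, and let $M=\alpha\Sym\sum_iQ_i\otimes Q_i$ with $\alpha=\delta/(3s)$. The factor $\alpha$ does not change the estimate. By \eqref{eq:sym}, $M\succeq0$ and $\|M\|_{\op}\leq\alpha(s+2)/3\leq1$. Also $\|M\|^2\leq\alpha^2sT=\alpha\delta T/3$.

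Let $\Delta=\Sigma_k-\Sigma_l$ with $k\neq l$. At most $2LT/s$ rows of $\Delta$ have a non-zero entry outside the diagonal blocks, and each row has squared norm at most $4b^2$. These entries contribute at most $8b^2LT/s\leq\delta T/2$ to $\|\Delta\|^2$. By \eqref{eq:sym},
\[
h_{kl}\geq\frac{2\alpha}{3}\sum_i\|Q_i\Delta Q_i\|^2\geq\frac{\alpha\delta T}{3}=\frac{\delta^2T}{9s}.
\]
Thus $\|M\|^2\leq h_{kl}$, and $\|M\Delta\|^2\leq h_{kl}$ because $M^2\preceq M$. Lemma \ref{lem:risk} gives the claim.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:graph}]
Let $\Gamma=\sum_iB_i\otimes B_i\in\cB(x)$, and define $T\times T$ matrices by
\[
\Theta_{tv}=\sum_i(B_i)_{tv}^2,\qquad V_{tv}=\sum_i(B_i)_{tt}(B_i)_{vv}.
\]
The entry of $3\Sym\Gamma$ at $(t,t,v,v)$ is $V_{tv}+2\Theta_{tv}$. Since $V\succeq0$, the monotonicity of eigenvalues gives
\[
3\|\Sym\Gamma\|\geq\|V+2\Theta\|\geq2\|\Theta_+\| .
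\]
We bound $\|\Theta_+\|$ by the triangle counting argument of \cite{rst} and \cite[Theorem 1.16]{zhang}. The matrix $\Theta$ has non-negative entries, and its row sums are the diagonal entries of $\sum_iB_i^2\preceq I_T$. Hence $\|\Theta\|_{\op}\leq1$, $\tr\Theta\geq0$ and $\tr\Theta^3\geq0$. By the Cauchy--Schwarz inequality,
\[
\|\Theta_-\|^4\leq\tr(\Theta_-)\tr(\Theta_-^3)\leq\tr(\Theta_+)\tr(\Theta_+^3)\leq\sqrt T\,\|\Theta_+\|^3 .
\]
As $\|\Theta_+\|\leq\sqrt T$, it follows that $\|\Theta\|^4\leq4\sqrt T\|\Theta_+\|^3$. On the other hand, $\Theta$ has at most $2TL$ non-zero entries, with sum at least $x$, so $\|\Theta\|^2\geq x^2/(2TL)$. For $x=\delta T/(8b^2)$ we obtain $\kappa(x)\geq c\,T^{1/2}L^{-2/3}$. Now apply Theorem \ref{thm:upper}.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:proper}]
Let $\Gamma=\sum_iB_i\otimes B_i\in\cB(x)$. The matrices in $\mathbb{S}_T$ that commute with $J$ form a space $\mathcal{H}$, which we identify with the Hermitian matrices of order $T/2$. It is invariant under $\Gamma$ and $\Phi=\Phi_\Gamma$, and we restrict all operators to it. Let $H=\Gamma+2\Phi$, so that $\|H\|\leq3\|\Sym\Gamma\|$ by \eqref{eq:sym}.

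The trace of $\Phi^3$ on $\mathcal{H}$ equals the trace of its complexification, which acts on all complex matrices by $\Delta\mapsto\sum_{i,j,k}(B_iB_jB_k)\Delta(B_iB_jB_k)^*$. Hence, with complex traces on the right,
\[
\tr\Phi^3=\sum_{i,j,k}|\tr(B_iB_jB_k)|^2\geq0 .
\]
Let $\gamma_i\in[-2,2]$ be the eigenvalues of $2\Phi$. Since $2\Phi\preceq H$, the squares of the positive $\gamma_i$ sum to at most $\|H\|^2$. Therefore
\[
\sum_i|\gamma_i|^3\leq2\sum_{\gamma_i>0}\gamma_i^3\leq4\|H\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $\cV$. H\"older's inequality for Schatten norms gives
\[
x\leq\tr\Gamma=\tr(\Pi H)-2\tr(\Pi\Phi)\leq d^{1/2}\|H\|+d^{2/3}(4\|H\|^2)^{1/3}.
\]
Thus $1/\kappa(x)\leq C(d^{1/2}x^{-1}+d\,x^{-3/2})$. Apply Theorem \ref{thm:upper} with $x=\delta T/(8b^2)$ and use $d\geq T$.
\end{proof}

\subsection{Lower bounds}

Call a centered Gaussian element $\Delta^\circ$ of $\mathbb{S}_n$ a \emph{hard block} if it has trace zero and, with $\Gamma^\circ=\E(\Delta^\circ\otimes\Delta^\circ)$,
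\[
\tr\Gamma^\circ\geq n,\qquad\|\Sym\Gamma^\circ\|\leq3,\qquad\|\Gamma^\circ\|_{\op}\leq2,\qquad\E\|\Delta^\circ\|_{\op}\leq C_0 .
\]
Here $C_0\geq1$ is a sufficiently large absolute constant.

\begin{lem}\label{lem:blocks}
There is $\delta_0\in(0,1]$, depending only on $p$, with the following property. Let $n\leq T$. If a linear model contains the values of a hard block of size $n$, placed in any one of $\lfloor T/n\rfloor$ disjoint diagonal positions, then $\cR(\delta T)\geq c\sqrt{n/T}$ for all $\delta\leq\delta_0$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:prior} to $K=\lfloor T/n\rfloor$ independent copies of $\Delta^\circ/(8C_0)$. Then $\tr\Gamma\geq T/(128C_0^2)$. The tensors of different blocks have disjoint supports, so $\beta\leq3\sqrt K+\sqrt{2K}$.
\end{proof}

Two of our three hard blocks come from the elliptic quadric over a finite field. The next lemma is the classical computation of the spectrum of the affine polar graph, see \cite{bvm}. We include its proof.

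\begin{lem}\label{lem:quadric}
Let $q\geq2$ be a power of two. There are a non-degenerate alternating $\mathbb{F}_2$-bilinear form $[\cdot,\cdot]:\mathbb{F}_q^4\times\mathbb{F}_q^4\to\mathbb{F}_2$ and a set $S\subset\mathbb{F}_q^4\setminus\{0\}$ of size $\nu=(q^2+1)(q-1)$ such that
\begin{equation}\label{eq:char}
\sum_{a\in S}(-1)^{[a,e]}=q-1-q^2\,\mathbf{1}_{e\in S}\qquad\text{for all }e\neq0 .
\end{equation}
\end{lem}

\begin{proof}
Identify $\mathbb{F}_q^4$ with $\mathbb{F}_q\times\mathbb{F}_q\times\mathbb{F}_{q^2}$ and let $\omega(a)=a_1a_2+a_3^{q+1}$. Its polar form $\omega(a,e)=a_1e_2+a_2e_1+a_3e_3^q+a_3^qe_3$ is alternating and non-degenerate. Let $\mathrm{Tr}$ be the trace from $\mathbb{F}_q$ to $\mathbb{F}_2$. Put $\varepsilon(x)=(-1)^{\mathrm{Tr}\,x}$, $[a,e]=\mathrm{Tr}\,\omega(a,e)$ and $S=\{a\neq0:\omega(a)=0\}$.

The norm $a_3^{q+1}$ takes each non-zero value of $\mathbb{F}_q$ exactly $q+1$ times. So for $x\neq0$ we have $\sum_a\varepsilon(x\omega(a))=q\,(1-(q+1))=-q^2$. Using $x\omega(a)+\omega(a,e)=x\omega(a+e/x)+\omega(e)/x$, we get
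\begin{align*}
\sum_{a:\,\omega(a)=0}(-1)^{[a,e]}&=\frac1q\sum_{x\in\mathbb{F}_q}\sum_a\varepsilon\big(x\omega(a)+\omega(a,e)\big)\\
&=q^3\mathbf{1}_{e=0}-q\sum_{x\neq0}\varepsilon(\omega(e)/x)
=q^3\mathbf{1}_{e=0}-q^2\mathbf{1}_{\omega(e)=0}+q .
\end{align*}
Subtracting the term $a=0$ gives both claims.
\end{proof}

\begin{proof}[Lower bounds in Theorems \ref{thm:band} and \ref{thm:graph}]
Take a $\nu$-regular graph on $n$ vertices, and let $\Theta$ be its adjacency matrix divided by $\nu$. Let the entries of $\Delta^\circ$ above the diagonal be independent $\mathcal{N}(0,\Theta_{tv})$ variables. Let its diagonal be an independent $\mathcal{N}(0,2\Theta_-)$ vector. The constant vector is in the kernel of $\Theta_-$, so $\tr\Delta^\circ=0$. We have $\tr\Gamma^\circ\geq n$ and $\|\Gamma^\circ\|_{\op}=2\vartheta$, where $\vartheta=\max\{1/\nu,\|\Theta_-\|_{\op}\}\leq1$. The diagonal cancels the negative part of the spectrum:
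\[
\E(y'\Delta^\circ y)^2=2\sum_{t,v}(\Theta+\Theta_-)_{tv}\,y_t^2y_v^2=2\sum_{t,v}(\Theta_+)_{tv}\,y_t^2y_v^2 .
\]
A symmetric tensor is determined by its quartic form, and $\Sym$ does not increase norms. Hence $\|\Sym\Gamma^\circ\|\leq2\|\Theta_+\|$.

By \cite[Theorem 1.1]{bvh}, a symmetric $n\times n$ matrix with independent centered Gaussian entries of variances $\Theta_{tv}$ has expected operator norm at most an absolute constant times
\[
\max_t\Big(\sum_v\Theta_{tv}\Big)^{1/2}+\max_{t,v}(\Theta_{tv}\log n)^{1/2}.
\]
The diagonal entries of $\Delta^\circ$ have variances at most $2\vartheta$. So $\E\|\Delta^\circ\|_{\op}$ is at most an absolute constant times $1+(\vartheta\log(2n))^{1/2}$. We conclude that $\Delta^\circ$ is a hard block whenever $\|\Theta_+\|^2\leq2$ and $\vartheta\leq2n^{-1/4}$.

The complete graph on $n\geq2$ vertices has $\|\Theta_+\|=1$ and $\vartheta=1/(n-1)$, so it gives a hard block. With $n=L+1$, Lemma \ref{lem:blocks} proves the lower bound in Theorem \ref{thm:band}.

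Next join $a,e\in\mathbb{F}_q^4$ when $a+e\in S$, so that $n=q^4$ and $\nu\leq q^3$. By \eqref{eq:char}, $\Theta$ has the simple eigenvalue $1$, and its other eigenvalues are $1/(q^2+1)$ and $-(q^2-q+1)/\nu$. Thus $\|\Theta_+\|^2\leq2$ and $\vartheta\leq1/(q-1)\leq2/q$, and we again have a hard block.

If $L\geq8$ and $T\geq16$, let $q$ be the largest power of two with $q^3\leq L$ and $q^4\leq T$. Take $\lfloor T/n\rfloor$ disjoint copies of this graph and leave the remaining vertices isolated. Lemma \ref{lem:blocks} gives
\[
\cR(\delta T)\geq c\,q^2T^{-1/2}\geq c\min\{1,L^{2/3}T^{-1/2}\}.
\]
If $L<8$ or $T<16$, the claimed rate is at most $4T^{-1/2}$, and disjoint edges ($n=2$) suffice.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:proper}]
Choose a symplectic basis for the form of Lemma \ref{lem:quadric}. The tensor products of Pauli matrices then give Hermitian unitary matrices $P_a$ of order $q^2$, indexed by $a\in\mathbb{F}_q^4$, with
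\[
P_0=I,\qquad\tr(P_aP_e)=q^2\mathbf{1}_{a=e},\qquad P_aP_e=(-1)^{[a,e]}P_eP_a .
\]
For $y\in\mathbb{C}^{q^2}$ put $x_a=(y^*P_ay)^2$. Expanding $yy^*=q^{-2}\sum_e(y^*P_ey)P_e$ gives the known identity (see \cite{gnw})
\[
x_a=\tr(yy^*P_a\,yy^*P_a)=q^{-2}\sum_e(-1)^{[a,e]}x_e .
\]
The case $a=0$ shows that $\sum_{e\neq0}x_e=(q^2-1)x_0$. Summing the identity over $a\in S$ and using \eqref{eq:char}, we get
\[
q^2\sum_{a\in S}x_a=\nu x_0+(q-1)(q^2-1)x_0-q^2\sum_{e\in S}x_e .
\]
That is,
\begin{equation}\label{eq:sos}
\sum_{a\in S}(y^*P_ay)^2=(q-1)\|y\|^4 .
\end{equation}

Let $B_a$ be the real form of $P_a$, a symmetric matrix of order $n=2q^2$. Put $\Delta^\circ=\nu^{-1/2}\sum_{a\in S}g_aB_a$ with independent standard Gaussian $g_a$. The $B_a$, $a\in S$, have trace zero and are mutually orthogonal with $\|B_a\|^2=n$. So $\tr\Gamma^\circ=n$ and $\|\Gamma^\circ\|_{\op}=n/\nu\leq2$. By \eqref{eq:sos},
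\[
\E(y'\Delta^\circ y)^2=\frac{\|y\|^4}{q^2+1},\qquad y\in\R^n .
\]
Hence $\Sym\Gamma^\circ=\Sym(I_n\otimes I_n)/(q^2+1)$, which has norm at most $2$. The unit sphere has a $1/4$-net with at most $9^n$ points, and $\|\Delta^\circ\|_{\op}$ is at most twice the maximum of $|y'\Delta^\circ y|$ over this net. Therefore
\[
\E\|\Delta^\circ\|_{\op}\leq2\Big(\frac{2\log(2\cdot9^n)}{q^2+1}\Big)^{1/2}\leq C_0,
\]
and $\Delta^\circ$ is a hard block.

Let $q$ be the largest power of two with $q\leq\min\{2d/T,\sqrt{T/2}\}$. Our assumptions give $q\geq2$. Let $\cV$ be spanned by the matrices $B_a$, $a\in S$, placed in each of $\lfloor T/n\rfloor$ consecutive diagonal blocks. This model is proper, and its dimension is at most $T\nu/n\leq Tq/2\leq d$. By Lemma \ref{lem:blocks},
\[
\cR(\delta T)\geq c\,q\,T^{-1/2}\geq c\min\{1,d\,T^{-3/2}\}.\qedhere
\]
\end{proof}

\end{document}
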